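# One Policy for Many Initial States: Sharp Quantile Guarantees in Markov Decision Processes with Ordinal Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP) with ordinal rewards, Weng [11] proved that a stationary deterministic policy maximizes the $\tau^{th}$ quantile once an initial state is fixed. We extend this theorem to any set of initial states. If these states have $k$ different target rewards, a single stationary deterministic policy attains all their optimal $\tau^{th}$ quantiles at an explicit level $\theta_k(\tau)$. Since $\theta_1(\tau)=\tau$, Weng's theorem is the case $k=1$. The level $\theta_k(\tau)$ is the best possible for every $k$ and $\tau$, even for randomized nonstationary policies. More generally, we prove that a family of quantile guarantees can be met in every MDP if and only if a system of linear inequalities is solvable. A solution is a reference point, and a policy meeting the guarantees is obtained from one linear program.

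## 1 INTRODUCTION

A solution of a standard Markov decision process (MDP) can be computed before the initial state is known, because one stationary deterministic policy is optimal from all states [8]. This property relies on numeric rewards. When rewards can only be ranked, quantiles are a natural criterion, but the property is lost.

Weng [11] evaluates a policy by a quantile of its discounted distribution of ordinal rewards. His main theorem gives an optimal stationary deterministic policy for one fixed initial state, and he shows by an example that optimality depends on that state. Xia and Pan [12] obtain the analogous theorem for the steady-state distribution of rewards. They assume that every stationary policy is ergodic, so that the initial state plays no role. In [3, 6], quantiles of the value of a whole history are optimized by enlarging the state space. For coherent risk measures, Iancu et al. [5] study how well a time-inconsistent measure can be approximated by a consistent one. None of these works determines which quantiles one policy can secure from several initial states with conflicting interests.

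We answer this question exactly. The relevant parameter is the number $k$ of different rewards that the initial states aim at. It is at most the number of initial states and less than the number of rewards. We construct a stationary deterministic policy whose $\theta_k(\tau)^{th}$ quantile is at least the optimal $\tau^{th}$ quantile in each initial state (Theorem 1). We then characterize all families of quantile guarantees that can be met in every MDP (Theorem 2) and deduce that $\theta_k(\tau)$ cannot be lowered (Theorem 3).

These results link the two decision models of [11]. In the worst case over MDPs, neither randomization nor dependence on time gives a better quantile guarantee than the reference point-based model of [1, 10].

Three earlier ideas are used in the proofs. The reduction of one quantile to the probability of reaching a threshold appears in [11, 3, 12]. The study of behavior on all finite decision trees at once comes from Hammond [4], although we do not assume his consequentialist axiom. Lemma 5 adapts Debreu's construction of least concave utility functions [2].

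Section 2 gives the definitions. Section 3 constructs the common policy. Section 4 proves the characterization and the sharpness of our bound. Section 5 deals with computation.

## 2 BACKGROUND

An *MDP with ordinal rewards* (ORMDP) consists of finite sets $S$ and $A$ of states and actions, a transition function $T$, and a reward function $r\colon S\times A\to E$, where $E=\{r^1<\dots<r^n\}$ and $n\ge2$. A discount factor $\beta\in[0,1[$ is part of the data.

As in [11], a *decision rule* maps states to distributions over actions, and a *policy* is a sequence of decision rules. A policy is *stationary deterministic* if it always applies the same map $S\to A$. The *distribution* of a policy $\pi$ in a state $s$ is

$$f_i^\pi(s)=(1-\beta)\sum_{t\ge0}\beta^t\,P_s^\pi\big(r(s_t,a_t)=r^i\big),\qquad i=1,\dots,n.$$

For a distribution $f$, let $G_i=\sum_{m\ge i}f_m$. We write $G'_i$ and $G^\pi_i(s)$ for the same sums computed from $f'$ and $f^\pi(s)$. From a fixed state, history-dependent policies yield no further distributions [8, Theorem 5.5.1]. The optimal values below are therefore also optimal among such policies.

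**Quantiles.** For $\tau\in\,]0,1[$, the *lower* and *upper* $\tau^{th}$ quantiles of $f$ are the elements of $E$ determined by

$$Q_-^\tau(f)\ge r^i\iff G_i>1-\tau,\qquad Q_+^\tau(f)\ge r^i\iff G_i\ge1-\tau. \tag{1}$$

The $\tau^{th}$ *quantile* is $Q^\tau(f)=\phi(Q_+^\tau(f),Q_-^\tau(f))$. Here $\phi$ is any function with values in $E$ that is nondecreasing in both arguments and satisfies $r_-\le\phi(r_+,r_-)\le r_+$. All three quantiles are nondecreasing in $\tau$. The quantiles $Q^0(f)$ and $Q^1(f)$ are the worst and best rewards in the support of $f$. We abbreviate $Q^\tau(f^\pi(s))$ to $Q^\tau(\pi,s)$, and likewise for $Q^\tau_\pm$.

**Reference points.** We call *reference point* a vector $u$ with $0=u_1\le u_2\le\dots\le u_n=1$. It is the cumulative distribution of a random reward. The scalar product $u\cdot f$ is the probability that a draw from $f$ is at least as good as an independent draw of that reward [1, 10].

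We use the following classical result [8, Theorem 6.2.10].

**F.** For every $c\in\mathbb R^n$, there is a stationary deterministic policy $\sigma$ such that $c\cdot f^\sigma(s)\ge c\cdot f^\pi(s)$ for all states $s$ and all policies $\pi$.

Such a policy is called *$c$-optimal*. The lexicographic version of F is also standard.

**Lemma 1.** *For $c^0,\dots,c^d\in\mathbb R^n$, some stationary deterministic policy lexicographically maximizes $(c^0\cdot f^\pi(s),\dots,c^d\cdot f^\pi(s))$ over all policies $\pi$, in every state $s$.*

*Proof.* Apply F to $\sum_l\varepsilon^lc^l$. There are finitely many stationary deterministic policies, so one of them, $\sigma$, is optimal along a sequence $\varepsilon\downarrow0$. For any $s$ and $\pi$, the polynomial $\sum_l\varepsilon^l\,c^l\cdot(f^\sigma(s)-f^\pi(s))$ is nonnegative along that sequence. Its first nonzero coefficient, if any, is therefore positive. □

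**Motivations of this work.** Theorem 1 of [11] states that, for each state $s$, some stationary deterministic policy $\sigma_s$ satisfies $Q^\tau(\sigma_s,s)=\max_\pi Q^\tau(\pi,s)$. To use it with several initial states, an agent has to store several policies and remember where it started. We want a single table from states to actions.

For $\tau=0$ and $\tau=1$ this costs nothing. Lemma 1 applied to the criteria $(-f_1,\dots,-f_n)$, respectively $(f_n,\dots,f_1)$, gives a policy that is optimal in all states. From now on, $\tau\in\,]0,1[$.

## 3 A COMMON POLICY FOR SEVERAL INITIAL STATES

For $k\ge1$, let $\theta_k(\tau)$ be the positive solution $\theta$ of

$$\sum_{t=1}^k\frac{\tau(1-\tau)^{t-1}}{\theta^t}=1. \tag{2}$$

The left-hand side is strictly decreasing in $\theta$. It is at least $1$ at $\theta=\tau$ and less than $1$ at $\theta=1$. Hence $\theta_k(\tau)$ is well defined, lies in $[\tau,1[$ and increases with $k$. Summing the geometric progression gives

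$$\theta^k(1-\theta)=(1-\tau)^k\,\tau.$$

For fixed $k$ and $\tau\to0$, Eq. 2 shows that $\theta_k(\tau)\to0$, and thus $\theta_k(\tau)\sim\tau^{1/k}$. Some rounded values are given below.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $\tau=0.01$ | 0.01 | 0.105 | 0.233 |
| $\tau=0.05$ | 0.05 | 0.244 | 0.420 |
| $\tau=0.5$ | 0.5 | 0.809 | 0.920 |

The next lemma, a double use of Markov's inequality, turns a comparison by a reference point into a comparison of quantiles.

**Lemma 2.** *Let $2\le i,j\le n$ and $\tau,\theta\in\,]0,1[$. Let $u$ be a reference point such that*

$$(1-\tau)\,u_i\ \ge\ 1-\theta+\theta\,u_{j-1}. \tag{3}$$

*Let $f,f'$ be distributions with $u\cdot f\ge u\cdot f'$ and $G'_i\ge1-\tau$. Then $G_j\ge1-\theta$. If $G_j=1-\theta$, then moreover:*

*(a) $G'_i=1-\tau$ and $u\cdot f=u\cdot f'$;*

*(b) $u_m=0$ for every $m<i$ with $f'_m>0$;*

*(c) $u_m=u_{j-1}$ for every $m<j$ with $f_m>0$.*

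*Proof.* Inequality 3 implies $u_i>0$ and $u_{j-1}<1$. We have

$$u_{j-1}+(1-u_{j-1})G_j\ \ge\ u\cdot f\ \ge\ u\cdot f'\ \ge\ u_iG'_i\ \ge\ (1-\tau)u_i\ \ge\ u_{j-1}+(1-u_{j-1})(1-\theta).$$

Hence $G_j\ge1-\theta$. If $G_j=1-\theta$, all five inequalities are equalities. The second and fourth give (a), the third gives (b), and the first gives (c). □

We now choose the reference point. Let $B=\{r^{b_1}<\dots<r^{b_k}\}\subseteq E\setminus\{r^1\}$ be a nonempty set of *targets*. Put $b_0=1$, $b_{k+1}=n+1$ and $\theta=\theta_k(\tau)$. For $l=0,\dots,k$, define

$$w_l=1-\sum_{t=1}^{k-l}\frac{\tau(1-\tau)^{t-1}}{\theta^t},\qquad u^B_i=w_l\quad\text{for } b_l\le i<b_{l+1}.$$

By Eq. 2, $0=w_0<w_1<\dots<w_k=1$. So $u^B$ is a reference point, and it describes a truncated geometric distribution over $B$. The definition gives $\theta(1-w_{l-1})=\tau+(1-\tau)(1-w_l)$, that is,

$$(1-\tau)w_l=1-\theta+\theta w_{l-1},\qquad l=1,\dots,k. \tag{4}$$

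**Proposition 1.** *There is a stationary deterministic policy $\sigma$ such that, for every state $s$ and every policy $\pi$ with $Q_+^\tau(\pi,s)\in B\cup\{r^1\}$,*

$$Q_+^\theta(\sigma,s)\ge Q_+^\tau(\pi,s)\qquad\text{and}\qquad Q_-^\theta(\sigma,s)\ge Q_-^\tau(\pi,s).$$

*Proof.* Write $u=u^B$. By Lemma 1, let $\sigma$ lexicographically maximize

$$(u\cdot f,\ f_{b_1-1},\ f_{b_1-2},\ \dots,\ f_1) \tag{5}$$

in every state. Fix $s$ and $\pi$, and put $f=f^\sigma(s)$ and $f'=f^\pi(s)$. If $Q^\tau_+(f')=r^1$, both inequalities are trivial. Assume $Q_+^\tau(f')=r^{b_l}$ with $l\ge1$.

By Eq. 4, Lemma 2 applies with $i=j=b_l$. It gives $G_{b_l}\ge1-\theta$, which is the first inequality. If $G_{b_l}>1-\theta$, then $Q_-^\theta(f)\ge r^{b_l}\ge Q_-^\tau(f')$, which is the second.

Suppose now that $G_{b_l}=1-\theta$. By (a), $G'_{b_l}=1-\tau$. Let $m$ and $m'$ be the largest indices below $b_l$ with $f_m>0$ and $f'_{m'}>0$. They exist because $\theta,\tau>0$. By Eq. 1, $Q_-^\theta(f)=r^m$ and $Q_-^\tau(f')=r^{m'}$.

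By (b), $m'<b_1$, and by (c), $m\ge b_{l-1}$. If $l\ge2$, it follows that $m>m'$. If $l=1$ and $m<m'$, then $f'$ would be strictly better than $f$ for criterion 5, since $u\cdot f=u\cdot f'$. So $m\ge m'$ in both cases. □

This yields the extension of Weng's theorem.

**Theorem 1.** *Let $I$ be a nonempty set of initial states. For each $s\in I$, let $\pi_s$ maximize $Q^\tau(\cdot,s)$. Let $k\ge1$ bound the number of distinct rewards other than $r^1$ among the $Q_+^\tau(\pi_s,s)$, $s\in I$. One may always take $k=\min(|I|,n-1)$. Then there is a stationary deterministic policy $\sigma$ such that*

$$\forall s\in I,\qquad Q^{\theta_k(\tau)}(\sigma,s)\ \ge\ \max_\pi Q^\tau(\pi,s).$$

*Proof.* Let $B$ be the set of those rewards. If $B$ is empty, all the maxima equal $r^1$ and any policy will do. Otherwise, Proposition 1 and the monotonicity of $\phi$ give the inequality at level $\theta_{|B|}(\tau)$. It remains true at the level $\theta_k(\tau)\ge\theta_{|B|}(\tau)$. □

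Since $\theta_1(\tau)=\tau$, the case $|I|=1$ is Theorem 1 of [11], for every $\phi$. For $\phi=\max$, the parameter $k$ simply counts the distinct optimal values above $r^1$ on $I$. The same count is valid for $\phi=\min$. Indeed, take these values as $B$ and any $u^B$-optimal policy. By Lemma 2(a), $G'_{b_l}>1-\tau$ implies $G_{b_l}>1-\theta$.

**Example 1.** *Take three rewards, $\tau=1/2$ and $B=\{r^2,r^3\}$. Then $\theta=(1+\sqrt5)/4\approx0.809$ and $u^B\approx(0,\,0.382,\,1)$. In every ORMDP on this scale, one stationary deterministic policy has, in each state, a $\theta^{th}$ quantile at least as good as the best median attainable from that state.*

## 4 CHARACTERIZATION OF QUANTILE GUARANTEES

The policy of Section 3 maximizes the same linear criterion in all states. One might hope to do better by adapting the criterion to the state, or by randomizing between actions that serve different targets. We show that this brings nothing in the worst case.

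A *guarantee* is a quadruple $(i,\tau,j,\theta)$ with $2\le i,j\le n$ and $\tau,\theta\in\,]0,1[$. A policy $\pi$ *meets* it if, for every state $s$ and every policy $\pi'$,

$$Q^\tau_+(\pi',s)\ge r^i\Rightarrow Q^\theta_+(\pi,s)\ge r^j\qquad\text{and}\qquad Q^\tau_-(\pi',s)\ge r^i\Rightarrow Q^\theta_-(\pi,s)\ge r^j.$$

It *weakly meets* the guarantee if $Q^\tau_-(\pi',s)\ge r^i\Rightarrow Q^\theta_+(\pi,s)\ge r^j$ for all $s$ and $\pi'$.

Fix $E$ and any set $\mathcal R$ of guarantees, finite or infinite. We consider three properties of $\mathcal R$.

**R1.** Every ORMDP on $E$ has a policy, possibly randomized and nonstationary, that weakly meets all guarantees in $\mathcal R$.

**R2.** Every ORMDP on $E$ has a stationary deterministic policy that meets all guarantees in $\mathcal R$.

**R3.** Some reference point $u$ satisfies Inequality 3 for all $(i,\tau,j,\theta)\in\mathcal R$.

We prove that they are equivalent. The main task is to construct a reference point from R1.

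### 4.1 Decision Trees

In this section, vectors are indexed by $J=\{2,\dots,n\}$ and compared componentwise, and $\vee$ is the componentwise maximum. For $m=1,\dots,n$, let $e^m_i=1$ if $i\le m$ and $e^m_i=0$ otherwise. Thus $e^m$ is the vector $(G_i)_{i\in J}$ of the sure reward $r^m$. In particular, $e^1=0$ and $e^n=(1,\dots,1)$.

**Lemma 3.** *Under R1, there is a compact convex set $K\subseteq[0,1]^J\times[0,1]^J$ with the following properties.*

**K1.** *$(e^m,e^m)\in K$ for $m=1,\dots,n$.*

**K2.** *If $(x,y),(x',y')\in K$, then $(x\vee x',\,qy+(1-q)y')\in K$ for some $q\in[0,1]$.*

**K3.** *If $(x,y)\in K$, $(i,\tau,j,\theta)\in\mathcal R$ and $x_i>1-\tau$, then $y_j\ge1-\theta$.*

*Proof.* Define finite *trees* recursively. A tree is a leaf $r^m$, a chance node $(\lambda;Y_1,Y_2)$ with $\lambda\in[0,1]$, or a choice node $[Y_1,Y_2]$, where $Y_1,Y_2$ are trees. Let $|Y|$ be the height of $Y$, leaves having height $0$.

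A *rule* $p$ assigns a number $p(Y)\in[0,1]$ to each tree of the form $Y=[Y_1,Y_2]$. Define vectors $x(Y)$ and $y^p(Y)$ as follows.

| $Y$ | $x(Y)$ | $y^p(Y)$ |
|---|---|---|
| $r^m$ | $e^m$ | $e^m$ |
| $(\lambda;Y_1,Y_2)$ | $\lambda x(Y_1)+(1-\lambda)x(Y_2)$ | $\lambda y^p(Y_1)+(1-\lambda)y^p(Y_2)$ |
| $[Y_1,Y_2]$ | $x(Y_1)\vee x(Y_2)$ | $p(Y)y^p(Y_1)+(1-p(Y))y^p(Y_2)$ |

So $y_i^p(Y)$ is the probability of ending in a leaf at least as good as $r^i$ under $p$. The rule that always picks a subtree with the larger $x_i$ makes this probability equal to $x_i(Y)$.

A *test* is a tree $Y$ together with a guarantee $(i,\tau,j,\theta)\in\mathcal R$ such that $x_i(Y)>1-\tau$. A rule $p$ *passes* the test if $y_j^p(Y)\ge1-\theta$.

We first show that any finite set of tests is passed by some rule. Let $\mathcal Y$ consist of the trees in these tests and all their subtrees, and let $D$ be their largest height. Build an ORMDP with actions $1,2$ and states $(Y,d)$, where $Y\in\mathcal Y$ and $0\le d\le D-|Y|$. If $d<D-|Y|$, the next state is $(Y,d+1)$. If $d=D-|Y|$, there are three cases:

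- If $Y=(\lambda;Y_1,Y_2)$, the next state is $(Y_1,d+1)$ with probability $\lambda$ and $(Y_2,d+1)$ otherwise.
- If $Y=[Y_1,Y_2]$, action $a$ leads to $(Y_a,d+1)$.
- If $Y=r^m$, the state is absorbing and has reward $r^m$.

All other rewards are $r^1$.

From any state of the form $(Y,0)$, a choice node $Y'$ can only be resolved at time $D-|Y'|$. A policy $\pi$ therefore defines a rule $p$ on $\mathcal Y$: let $p(Y')$ be its probability of action $1$ in state $(Y',D-|Y'|)$ at that time. Extend $p$ arbitrarily outside $\mathcal Y$. Every rule on $\mathcal Y$ arises in this way. Absorption occurs exactly at time $D$, so

$$G_i^\pi\big((Y,0)\big)=\beta^D\,y_i^p(Y),\qquad i\in J.$$

Choose $\beta<1$ such that $\beta^Dx_i(Y)>1-\tau$ in each of the finitely many tests. For each test, some policy $\pi'$ then has $Q_-^\tau(\pi',(Y,0))\ge r^i$. The rule $p$ of the policy given by R1 satisfies $\beta^Dy_j^p(Y)\ge1-\theta$ in every test, and so passes them all.

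The set of all rules is compact in the product topology. Each test defines a closed subset of it, since $y^p(Y)$ is a polynomial in finitely many coordinates of $p$. By the finite intersection property, some rule $p$ passes all tests.

Let $K$ be the closure of the set of pairs $(x(Y),y^p(Y))$ over all trees $Y$. Before taking the closure, chance nodes give convexity, leaves give K1, choice nodes give K2 and the tests give K3. Convexity and K1 carry over to the closure. So does K2, by extracting a convergent subsequence of the weights $q$. Finally, K3 carries over because the pairs violating it form an open set. □

### 4.2 Construction of a Reference Point

Let $K$ be as in Lemma 3. For $i\in J$ and $g\in\mathbb R_+^J$, define

$$h_i(g)=\max\{x_i:\ (x,y)\in K,\ y\le g\}.$$

The maximum exists because $K$ is compact and contains $(0,0)$. The function $h_i$ is nondecreasing with values in $[0,1]$. It is concave because $K$ is convex, and upper semicontinuous (u.s.c.) because $K$ is compact. By K1, $h_i(g)=1$ whenever $g\ge e^i$.

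We need some standard facts on finite concave functions [9, Sections 10 and 23]. Such a function $h$ is locally Lipschitz in the interior of its domain. At an interior point $z$, the one-sided directional derivative $h'(z;v)$ exists, and it is continuous, positively homogeneous and superadditive in $v$. If $h$ is u.s.c., its restriction to any closed segment of its domain is continuous.

The key step is that the functions $h_i$ never rank two vectors in opposite ways, although K2 allows randomization. The argument passes from local to global agreement, in the spirit of the recovery of preferences from demand [7].

**Lemma 4.** *For all $i,j\in J$ and $g,\bar g\in\mathbb R_+^J$, if $h_i(g)>h_i(\bar g)$, then $h_j(g)\ge h_j(\bar g)$.*

*Proof.* Let $\Omega$ be the set of vectors with positive components. By monotonicity and upper semicontinuity, $h_m(z+\varepsilon e^n)\to h_m(z)$ as $\varepsilon\downarrow0$, for all $m$ and $z$. A counterexample would thus remain one after a small shift. So we may assume $g,\bar g\in\Omega$.

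We first prove a local statement: for $z\in\Omega$ and any direction $v$,

$$h_i'(z;v)>0\ \Rightarrow\ h_j'(z;v)\ge0. \tag{6}$$

Take $\varepsilon_0>0$ with $z+\varepsilon_0v\in\Omega$. Let $\varepsilon$ be the smallest maximizer of $t\mapsto h_i(z+tv)$ on $[0,\varepsilon_0]$. If $h'_i(z;v)>0$, then $\varepsilon>0$. Let $(x,y)$ and $(x',y')$ attain the maxima defining $h_i(z+\varepsilon v)$ and $h_j(z)$, and let $q$ be given by K2. Since $qy+(1-q)y'\le z+q\varepsilon v$, we get

$$h_i(z+q\varepsilon v)\ge h_i(z+\varepsilon v)\qquad\text{and}\qquad h_j(z+q\varepsilon v)\ge h_j(z).$$

The first inequality forces $q=1$, by the choice of $\varepsilon$. The second then gives $h_j'(z;v)\ge0$ by concavity. This proves (6).

Next we build a path in a level set of $h_i$. Put $\alpha=h_i(\bar g)<1$. For $z\in\Omega$, the function $\lambda\mapsto h_i(\lambda z)$ on $[0,\infty[$ is continuous, concave, nondecreasing and eventually equal to $1$. Hence it is strictly increasing, with positive right derivative, as long as it is below $1$. Taking $z=\bar g$ shows that $h_i(0)<\alpha$. Therefore each $z\in\Omega$ has a unique $\rho(z)>0$ with $h_i(z/\rho(z))=\alpha$.

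The function $\rho$ is concave on $\Omega$. Indeed, let $z=\lambda z_1+(1-\lambda)z_2$ and $\bar\rho=\lambda\rho(z_1)+(1-\lambda)\rho(z_2)$, with $\lambda\in[0,1]$. Then $z/\bar\rho$ is a convex combination of $z_1/\rho(z_1)$ and $z_2/\rho(z_2)$. So $h_i(z/\bar\rho)\ge\alpha$, which means $\rho(z)\ge\bar\rho$.

Put $z_t=(1-t)\bar g+tg$ and $\gamma_t=z_t/\rho(z_t)$ for $t\in[0,1]$. The path $\gamma$ lies in $\Omega$, is continuous, and has a right derivative $v_t$ at each $t<1$. By the local Lipschitz property, the right derivative of $t\mapsto h_m(\gamma_t)$ is $h_m'(\gamma_t;v_t)$ for every $m$.

Since $h_i(\gamma_t)=\alpha<1$ for all $t$, we have $h_i'(\gamma_t;v_t)=0$ and $h_i'(\gamma_t;\gamma_t)>0$. By superadditivity, $h_i'(\gamma_t;v_t+\eta\gamma_t)>0$ for all $\eta>0$. Applying (6) and letting $\eta\downarrow0$ gives $h_j'(\gamma_t;v_t)\ge0$.

Thus $t\mapsto h_j(\gamma_t)$ is continuous with nonnegative right derivative, and so it is nondecreasing. Finally, $\gamma_0=\bar g$, and $\gamma_1\le g$ because $h_i(g)>\alpha$ implies $\rho(g)>1$. Hence $h_j(\bar g)\le h_j(\gamma_1)\le h_j(g)$. □

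Following Debreu [2], we now take the smallest concave function compatible with this common ranking.

**Lemma 5.** *There is a concave nondecreasing function $U\colon\mathbb R_+^J\to[0,1]$ with $U(e^n)=1$ such that, for all $i\in J$ and $g\in\mathbb R^J_+$,*

$$h_i(g)<1\ \Rightarrow\ U(g)\le U(e^i)\,h_i(g).$$

*Proof.* Let $H=\sum_{i\in J}h_i$. Call a function $V$ *aligned* if $H(g)\ge H(\bar g)$ implies $V(g)\ge V(\bar g)$. Each $h_i$ is aligned, because by Lemma 4, $h_i(\bar g)>h_i(g)$ implies $H(\bar g)>H(g)$.

Let $\mathcal V$ be the set of aligned, concave, u.s.c. functions $V\colon\mathbb R_+^J\to[0,1]$ with $V(e^n)=1$. It contains the $h_i$. All these properties are preserved by pointwise infima, so $U=\inf\mathcal V$ belongs to $\mathcal V$. It is nondecreasing because $H$ is.

Fix $i$ and consider the closed convex set $L=\{g:H(g)\ge H(e^i)\}$. Define

$$W=\min\big(U,\ U(e^i)h_i\big),\qquad V=\begin{cases}U&\text{on }L,\\ W&\text{outside }L.\end{cases}$$

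The function $W$ is aligned, concave and u.s.c., and $W\le V\le U$. We check that $V\in\mathcal V$.

First, $V(e^n)=1$ because $e^n\in L$. The function $V$ is u.s.c. because $\{V\ge c\}=\{W\ge c\}\cup(L\cap\{U\ge c\})$ for every $c$.

To see that $V$ is aligned, let $H(g)\ge H(\bar g)$. If $g\in L$, then $V(g)=U(g)\ge U(\bar g)\ge V(\bar g)$. Otherwise both points lie outside $L$, where $V=W$.

For concavity, restrict all functions to a closed segment. The set $L$ meets it in a closed interval, possibly empty. Let $g$ be an endpoint of this interval that is a limit of points of the segment outside $L$. By continuity, $H(g)=H(e^i)$. Alignment gives $U(g)=U(e^i)$ and $h_i(g)=1$, so $W(g)=U(g)$. Therefore $V$ is continuous on the segment and concave on each of at most three consecutive closed pieces.

At a break point interior to the segment, $V=U$, while $V\le U$ everywhere. The left and right derivatives at that point thus satisfy

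$$V'_-\ \ge\ U'_-\ \ge\ U'_+\ \ge\ V'_+.$$

So $V$ is concave on the whole segment.

Hence $V\in\mathcal V$ and $U\le V$. If $h_i(g)<1=h_i(e^i)$, then $g\notin L$ because $h_i$ is aligned. It follows that $U(g)\le W(g)\le U(e^i)h_i(g)$. □

**Theorem 2.** *For every set $\mathcal R$ of guarantees, R1, R2 and R3 are equivalent. If $u$ is as in R3, then in every ORMDP each $u$-optimal policy meets all guarantees in $\mathcal R$.*

*Proof.* Assume R3, and let $\sigma$ be $u$-optimal. By Lemma 2, $G_i^{\pi'}(s)\ge1-\tau$ implies $G_j^\sigma(s)\ge1-\theta$. By part (a) of that lemma, the same implication holds with strict inequalities. By Eq. 1, $\sigma$ meets all the guarantees, so R2 holds. R2 implies R1 because $Q_-^\tau\le Q_+^\tau$.

Assume R1, and take $U$ from Lemma 5. Put $u_1=0$ and $u_m=U(e^m)$ for $m\ge2$. Then $u$ is a reference point, and $u_m\le U(e^m)$ for all $m$.

Let $(i,\tau,j,\theta)\in\mathcal R$ and $0\le\lambda<1-\theta$. The vector $g=\lambda e^n+(1-\lambda)e^{j-1}$ has $g_j=\lambda<1-\theta$. By K3, $h_i(g)\le1-\tau<1$. The concavity of $U$ and Lemma 5 give

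$$\lambda+(1-\lambda)u_{j-1}\ \le\ U(g)\ \le\ u_i\,h_i(g)\ \le\ (1-\tau)u_i.$$

Letting $\lambda\uparrow1-\theta$ yields Inequality 3. □

### 4.3 Sharpness

**Theorem 3.** *Let $k\ge1$, $\tau\in\,]0,1[$ and $0<\theta<\theta_k(\tau)$. There is an ORMDP with $k+1$ rewards in which every policy $\pi$, even randomized and nonstationary, has a state $s$ with*

$$Q_+^\theta(\pi,s)<\max_{\pi'}Q_-^\tau(\pi',s).$$

*Consequently, for every $\phi$, the level $\theta_k(\tau)$ in Theorem 1 cannot be lowered.*

*Proof.* Take $n=k+1$ and $\mathcal R=\{(i,\tau,i,\theta):2\le i\le n\}$. If the statement fails, then R1 holds, and so does R3. With $\ell_i=1-u_i$, Inequality 3 reads $\theta\ell_{i-1}\ge\tau+(1-\tau)\ell_i$. Iterating from $\ell_n=0$ gives

$$1=\ell_1\ \ge\ \sum_{t=1}^k\frac{\tau(1-\tau)^{t-1}}{\theta^t}.$$

The right-hand side exceeds $1$ because $\theta<\theta_k(\tau)$, a contradiction. The last assertion follows by taking $I=S$, since $Q^\theta\le Q^\theta_+$ and $Q^\tau_-\le Q^\tau$. □

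The ORMDP of Theorem 3 is obtained by compactness. We have no bound on its number of states, and its discount factor may be close to $1$. The next example is explicit. It shows that, for stationary deterministic policies and $\tau\to0$, the level $\theta_k(\tau)$ is asymptotically necessary with only $k$ initial states.

**Example 2.** *Let $0<\theta<q<\tau^{1/k}$. Take absorbing states $z_1,\dots,z_{k+1}$ with rewards $r^1,\dots,r^{k+1}$, and initial states $s_1,\dots,s_k$ with reward $r^1$. Put $s_0=z_1$. In $s_l$, the action "gamble" leads to $s_{l-1}$ with probability $q$ and to $z_{k+1}$ otherwise. For $l<k$, the action "stop" leads to $z_{l+1}$. In $s_k$, both actions gamble.*

*Choose $\beta$ with $\beta^k(1-q^k)>1-\tau$. Then the optimal lower $\tau^{th}$ quantile in $s_l$ is at least $r^{l+1}$: stop if $l<k$, and always gamble if $l=k$.*

*If $l=1$, or if a stationary deterministic policy stops in $s_{l-1}$, then gambling in $s_l$ gives $G_{l+1}\le1-q<1-\theta$. To reach its targets at level $\theta$, such a policy must therefore stop in $s_1,\dots,s_{k-1}$. It then fails in $s_k$.*

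Theorem 2 also settles the other natural relaxation, in which the level is kept and the target is lowered.

**Example 3.** *Suppose that we accept losing $d$ ranks on the scale, with $0\le d\le n-2$. This corresponds to $\mathcal R=\{(i,\tau,i-d,\tau):d+2\le i\le n\}$. Inequality 3 then amounts to $u_i=1$ and $u_{i-d-1}=0$. A reference point exists exactly when $n-d-1<d+2$. The worst-case loss is thus $\lceil(n-2)/2\rceil$ ranks, whatever the value of $\tau$.*

**Long-run distributions.** Theorems 1 to 3 also hold without discounting. In that case, let $f^\pi(s)$ be any limit point, as $N\to\infty$, of the vectors with components $\frac1N\sum_{t<N}P_s^\pi(r(s_t,a_t)=r^i)$. For stationary policies the limit exists.

Every finite MDP has a stationary deterministic policy whose average reward, in each state, is at least the upper limit of the average rewards of any policy [8, Section 9.1]. This is F, the only property of MDPs used in Theorem 1 and in the implication from R3 to R2. The proof of Lemma 3 applies with $\beta^D$ replaced by $1$. In particular, the case $k=1$ gives the existence result of Xia and Pan [12] for steady-state quantiles without their ergodicity assumption.

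## 5 SOLVING METHODS

We return to the discounted case. For a finite set $\mathcal R$, property R3 is a linear feasibility problem in $u_2,\dots,u_{n-1}$. It does not involve the ORMDP and can be solved in advance.

Given a reference point $u$, put $c(s,a)=u_i$ when $r(s,a)=r^i$. Choose weights $\mu(s)>0$ for all states and solve

$$\begin{aligned}\max\quad&\sum_{s\in S}\sum_{a\in A}c(s,a)\,x_{sa}\\ \text{s.t.}\quad&\sum_{a\in A}x_{sa}-\beta\sum_{s'\in S}\sum_{a\in A}T(s',a,s)\,x_{s'a}=\mu(s)\quad\forall s\\&x_{sa}\ge0\quad\forall s,\forall a.\end{aligned}$$

An optimal basic solution has exactly one positive variable per state, and it defines a $u$-optimal stationary deterministic policy [8, Section 6.9].

For Theorem 1 with $I=S$ and $k=n-1$, take $u=u^B$ with $B=E\setminus\{r^1\}$. No optimal quantile has to be computed. The tie-breaking in criterion 5 is also unnecessary, because $b_1=2$ forces $m=m'=1$ in the only case of the proof that uses it. One linear program thus serves all initial states and all functions $\phi$.

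For a smaller set $B$, tie-breaking is unnecessary when $\phi$ is $\min$ or $\max$. For other $\phi$, one deletes the actions that do not attain the maximum in the Bellman equation and repeats with the next component of criterion 5. Once $B$ is known, this takes at most $n$ linear programs.

## 6 CONCLUSION

We extended the existence theorem for quantile-optimal stationary deterministic policies from one initial state to any set of initial states. With $k$ different targets, the exact worst-case cost of using one policy is the passage from level $\tau$ to level $\theta_k(\tau)$. This cost vanishes for $k=1$ and grows quickly with $k$. We also showed that any family of quantile guarantees that can be met in all ORMDPs is met by optimizing against a single reference point.

Two questions remain open. The first is the exact level when the discount factor, or the number of initial states, is fixed. The second is the case where $M$ policies may be stored. Splitting the targets into $M$ groups gives the level $\theta_{\lceil k/M\rceil}(\tau)$, and we do not know whether this is optimal.

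## REFERENCES

[1] E. Castagnoli and M. Li Calzi, 'Expected utility without utility', *Theory and Decision*, **41**, 281–301, (1996).

[2] G. Debreu, 'Least concave utility functions', *Journal of Mathematical Economics*, **3**, 121–129, (1976).

[3] H. Gilbert, P. Weng, and Y. Xu, 'Optimizing quantiles in preference-based Markov decision processes', in *AAAI*, volume 31, (2017).

[4] P.J. Hammond, 'Consequentialist foundations for expected utility', *Theory and Decision*, **25**, 25–78, (1988).

[5] D.A. Iancu, M. Petrik, and D. Subramanian, 'Tight approximations of dynamic risk measures', *Mathematics of Operations Research*, **40**(3), 655–682, (2015).

[6] X. Li, H. Zhong, and M.L. Brandeau, 'Quantile Markov decision processes', *Operations Research*, **70**(3), 1428–1447, (2022).

[7] A. Mas-Colell, 'The recoverability of consumers' preferences from market demand behavior', *Econometrica*, **45**, 1409–1430, (1977).

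[8] M.L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.

[9] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[10] P. Weng, 'Markov decision processes with ordinal rewards: Reference point-based preferences', in *ICAPS*, volume 21, pp. 282–289, (2011).

[11] P. Weng, 'Ordinal decision models for Markov decision processes', in *ECAI*, (2012).

[12] L. Xia and J. Pan, 'Markov decision processes with value-at-risk criterion', arXiv:2507.22355, (2025).
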